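\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vbar}{\overline{v}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{Exact worst-case tail probabilities via a sharp Bennett inequality for random variables with differing upper bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The annual loss on an insurance portfolio is often modelled as a sum of $n$ independent terms with differing variances $\sigma_i^2$ and upper bounds $c_i$. Barlow and Sherlock gave an exponential bound on its tail that needs only the largest $c_i$ and the totals $\sum_i\sigma_i^2c_i^j$, $j\le2$. We seek the largest tail probability that such totals permit. Gaussian quadrature converts the totals for $j\le k$ into an explicit sum $T$ of about $k/2$ scaled Poisson variables and, when $k$ is odd, one normal variable. For odd $k$, we prove that the largest tail probability is exactly that of $T$ at every threshold beyond order $n^{(k+1)/(k+2)}$, and that this order cannot be reduced. For even $k$ and thresholds of order $n$, the tail of $T$ is exact at lattice points if $T$ is lattice-valued, and asymptotically exact if it is not. At every threshold and for every $n$, we also obtain a strictly tighter bound than that of Barlow and Sherlock from the same information.
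\end{abstract}

\section{Introduction}

An insurer must estimate return levels, which are high quantiles of its annual loss. In the flood model studied by Barlow and Sherlock \cite{BS}, the loss in a simulated year is, given that year's floods, a sum of independent claims on properties of very different values. Simulating every claim is slow. They therefore reduce each year to a few summary statistics and work with a tail bound computed from these.

Such a bound is conservative for two reasons: the summaries discard information, and the inequality may not make full use of what remains. This article concerns the second reason. We ask for the smallest tail bound that the summaries allow.

\subsection{Bennett's inequality and its refinements}

Let $X_1,\dots,X_n$ be independent, with
\begin{equation}\label{eq.setup}
\E[X_i]=0,\qquad \mathsf{Var}[X_i]=\sigma_i^2\in(0,\infty),\qquad \Prob(X_i\le c_i)=1 .
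\end{equation}
Write $S_n=\sum_iX_i$, $c_*=\max_ic_i$ and
\begin{equation}\label{eq.M}
M_j=\frac1n\sum_{i=1}^n\sigma_i^2c_i^j,\qquad
f_p(u)=\sum_{j=0}^\infty\frac{u^j}{(j+p)!}.
\end{equation}
Bennett's inequality \cite{Bennett} uses $c_*$ and $\vbar=M_0$. The next result also uses $K=M_1/c_*$ and $K_1=K-M_2/c_*^2$. We have rearranged its terms.

\begin{theorem}[{\cite[Theorem 3]{BS}}]\label{thm.BS}
Let $B(\lambda)=\frac12\lambda^2M_0+\frac16\lambda^3M_1+\lambda^4M_2f_4(\lambda c_*)$. For $t>0$,
\begin{align*}
\frac1n\log\Prob(S_n\ge nt)&\le B_1(t):=\inf_{\lambda>0}\{B(\lambda)-\lambda t\}\\
&\le B_3(t):=\inf_{\lambda>0}\left\{\tfrac12\lambda^2(\vbar-K)+\lambda^2Kf_2(\lambda c_*)-\lambda t\right\}.
\end{align*}
\end{theorem}

Since $\E[(X_i)_+^3]\le\sigma_i^2c_i$, the bound $B_3$ also follows from Pinelis and Utev \cite{PU}. Exponential bounds lose a polynomial factor \cite{Talagrand}, which Bentkus \cite{Bentkus} recovered by comparing truncated powers. The closest predecessor of our result does the same for $B_3$.

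\begin{theorem}[{\cite[Corollary 2.6]{Pinelis}}]\label{thm.Pin}
Suppose that $\sum_i\E[(X_i)_+^3]\le\beta<n\vbar c_*$. Let $Z=G+c_*(N-\E N)$, where $G\sim\mathsf N(0,n\vbar-\beta/c_*)$ and $N\sim\mathsf{Poisson}(\beta/c_*^3)$ are independent. Then
\[
\Prob(S_n\ge x)\le\inf_{u<x}\frac{\E[(Z-u)_+^3]}{(x-u)^3}\le\frac{2e^3}{9}\,\Prob^{\mathrm{LC}}(Z\ge x),
\]
where $\Prob^{\mathrm{LC}}$ denotes the least log-concave majorant of the tail function.
\end{theorem}

Theorem \ref{thm.Pin} makes no use of $K_1$, and it carries the factor $2e^3/9\approx4.46$. Fan, Grama and Liu \cite[Section 3.1]{FGL} reduce this factor to $1+o(1)$ for identically distributed terms and $x=o(n)$. Further moments enter the exponential bounds of \cite{Light,BBT}. The exponential bounds of \cite{Jebara,JZ} retain every pair $(\sigma_i,c_i)$, and so cannot be computed from a few summaries. None of these results identifies the worst-case probability for the summaries \eqref{eq.M}.

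\subsection{Our contribution}

From $c_*$ and $M_0,\dots,M_k$ we construct a random variable $T$. For odd $k$ we prove that
\[
\Prob(S_n\ge nt)\le\Prob(T\ge nt)
\]
for all $t$ above a level of order $n^{-1/(k+2)}$. The right-hand side is a limit of tail probabilities of portfolios with the same totals, so it cannot be improved. The case $k=1$ removes both the factor $2e^3/9$ and the majorant from Theorem \ref{thm.Pin} in this range. The case $k=2$ tightens Theorem \ref{thm.BS} for every $n$ and $t$, using the same summaries, and gives the worst-case probability exactly or asymptotically as described in Proposition \ref{prop.even}.

The ingredients have a long history. Quadrature measures are the extremal measures of the Markov--Krein moment theory \cite{KS}, known in actuarial work as $s$-convex extrema \cite{DLS}. We use exponential tilting as in \cite{BR,Talagrand,FGL}, and band-limited majorants from \cite{Vaaler,GV}. The new step is a stability estimate. The usual error term after tilting is small, but it does not vanish as the sum approaches $T$, so it cannot give an exact inequality. We bound the error in proportion to the amount by which the moment generating function of the sum falls short of that of $T$.

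Section \ref{sec.theory} states the results, Section \ref{sec.compare} compares the bounds, and Section \ref{sec.discussion} describes their limitations. The proofs are in the appendices.

\section{Sharp Bennett inequalities for differing upper bounds}
\label{sec.theory}

Fix $k\ge1$. The bound $\exp\{nB_1(t)\}$ depends on the portfolio only through $c_*$ and the totals $nM_j$. Accordingly, call $S$ \emph{admissible} if it is a sum of any finite number of independent variables that satisfy \eqref{eq.setup}, have $c_i\le c_*$, and have $\sum_i\sigma_i^2c_i^j=nM_j$ for $0\le j\le k$. The best bound available from this information is
\[
P^*(t)=\sup\{\Prob(S\ge nt):S\text{ admissible}\}.
\]
In particular, $\Prob(S_n\ge nt)\le P^*(t)$.

The $M_j$ are the moments of the measure $\nu=n^{-1}\sum_i\sigma_i^2\delta_{c_i}$. Let $m=\lceil k/2\rceil$, and assume that $\nu$ has at least $m$ support points in $(0,c_*)$. For $k\le2$ this says only that the $c_i$ are not all equal. The Gauss--Lobatto rule (odd $k$) or Gauss--Radau rule (even $k$) gives a unique measure
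\[
\rho=\sum_{j=0}^mw_j\delta_{a_j},\qquad 0\le a_0<\dots<a_m=c_*,\qquad w_j>0,
\]
with moments $M_0,\dots,M_k$, such that $a_0=0$ if $k$ is odd and $a_0>0$ if $k$ is even \cite{KS}. Let $a_+$ be the smallest positive node. Define
\begin{equation}\label{eq.T}
T=\sum_{j=0}^ma_j(N_j-\E N_j),\qquad N_j\sim\mathsf{Poisson}(nw_j/a_j^2),
\end{equation}
where the terms are independent and a term with $a_j=0$ means a $\mathsf N(0,nw_0)$ variable. Then $\E[e^{\lambda T}]=e^{n\psi(\lambda)}$, where
\[
\psi(\lambda)=\lambda^2\sum_{j=0}^mw_jf_2(\lambda a_j).
\]

We begin with a comparison of moments. Its case $k=1$ is contained in \cite{Pinelis}.

\begin{lemma}\label{lem.moments}
For every admissible $S$, every $\lambda>0$ and every real $u$,
\begin{equation}\label{eq.moments}
\E[e^{\lambda S}]\le e^{n\psi(\lambda)}\quad\text{and}\quad\E[(S-u)_+^{k+2}]\le\E[(T-u)_+^{k+2}].
\end{equation}
Furthermore, if $k\ge2$ then
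\begin{equation}\label{eq.gap}
B(\lambda)-\psi(\lambda)=\lambda^4\sum_{j=0}^mw_ja_j^2\{f_4(\lambda c_*)-f_4(\lambda a_j)\}>0 .
\end{equation}
\end{lemma}

Our main result passes from moments to the tail probability itself.

\begin{theorem}\label{thm.main}
Let $t>0$, and let $\lambda_t>0$ solve $\psi'(\lambda_t)=t$.
\begin{enumerate}
\item[(i)] For every $n$,
\begin{equation}\label{eq.all}
\Prob(T\ge nt)\le P^*(t)\le\inf_{u<nt}\frac{\E[(T-u)_+^{k+2}]}{(nt-u)^{k+2}}<e^{n\{\psi(\lambda_t)-\lambda_tt\}}.
\end{equation}
The last expression equals $e^{nB_3(t)}$ if $k=1$, and is less than $e^{nB_1(t)}$ if $k\ge2$.
\item[(ii)] There is a constant $A_k$, depending only on $k$, such that whenever
\begin{equation}\label{eq.cond}
nw_0\ge A_k\max\left\{c_*^2,\ \frac{1}{a_+^k\lambda_t^{k+2}}\right\},
\end{equation}
we have $P^*(t)\le\Prob(T\ge nt-25a_0)$. In particular, if $k$ is odd and \eqref{eq.cond} holds, then
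\begin{equation}\label{eq.exact}
\Prob(S_n\ge nt)\le P^*(t)=\Prob(T\ge nt).
\end{equation}
\end{enumerate}
\end{theorem}

Condition \eqref{eq.cond} involves only the summaries and $t$, and places no upper limit on $t$. The $X_i$ need not be bounded below or have more than two moments. The lower limit on $t$ has the correct order.

\begin{proposition}\label{prop.range}
Fix an odd $k$, and fix $c_*,M_0,\dots,M_k$. There are constants $0<\gamma<\Gamma$ such that, for all large $n$, the equality in \eqref{eq.exact} holds for every $t\ge\Gamma n^{-1/(k+2)}$ and fails for some $t\ge\gamma n^{-1/(k+2)}$.
\end{proposition}

For even $k$ the variable $T$ is discrete, and the answer depends on the arithmetic of the nodes.

\begin{proposition}\label{prop.even}
Fix an even $k$, the values $c_*,M_0,\dots,M_k$, and $0<t_1<t_2$.
\begin{enumerate}
\item[(a)] Suppose that the nodes generate the group $\Delta\mathbb Z$ for some $\Delta>0$. For all large $n$, $P^*(t)=\Prob(T\ge nt)$ at every $t\in[t_1,t_2]$ such that $T-nt$ takes its values in $\Delta\mathbb Z$.
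\item[(b)] Otherwise, $P^*(t)/\Prob(T\ge nt)\to1$ as $n\to\infty$, uniformly on $[t_1,t_2]$.
\end{enumerate}
\end{proposition}

\begin{remark}\label{rem.random}
The proofs of the upper bounds allow $c_i$ to be replaced by the random variable $(X_i)_+$, with $c_*$ any common upper bound and $\nu(\cdot)=n^{-1}\sum_i\E[X_i^2;(X_i)_+\in\cdot]$. The summaries are then $M_0=\vbar$ and $M_j=n^{-1}\sum_i\E[(X_i)_+^{j+2}]$ for $j\ge1$. For $k=1$, $T$ is then the variable $Z$ of Theorem \ref{thm.Pin} with $\beta=\sum_i\E[(X_i)_+^3]$.
\end{remark}

\section{Comparison of the bounds}
\label{sec.compare}

\subsection{The first three cases}

For $k=1$, the nodes are $0$ and $c_*$, with weights $\vbar-K$ and $K$. For $k=2$,
\[
a_0=\frac{c_*K_1}{\vbar-K},\qquad w_0=\frac{(\vbar-K)^2}{\vbar-K-K_1},\qquad a_1=c_*,\qquad w_1=\vbar-w_0 .
\]
For $k=3$, the nodes are $0$, $a_1$ and $c_*$, and
\[
a_1=\frac{c_*M_2-M_3}{c_*M_1-M_2},\quad w_1=\frac{c_*M_1-M_2}{a_1(c_*-a_1)},\quad w_2=\frac{M_2-a_1M_1}{c_*(c_*-a_1)},\quad w_0=\vbar-w_1-w_2 .
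\]

For fixed summaries, fixed $t$ and $k\ge2$, identity \eqref{eq.gap} shows that the gain over Theorem \ref{thm.BS} is exponential in $n$. There is a further gain of order $\sqrt n$. For example, when $T$ is non-lattice the Bahadur--Rao theorem \cite{BR}, applied to $T$, now gives
\[
P^*(t)\sim\frac{\exp[n\{\psi(\lambda_t)-\lambda_tt\}]}{\lambda_t\sqrt{2\pi n\psi''(\lambda_t)}} .
\]

\subsection{A toy example}

Take $c_*=12$ and $(M_0,M_1,M_2,M_3)=(1,3,12,60)$. These values mimic a large portfolio with exponentially distributed $c_i$ and with $\sigma_i$ proportional to $c_i$. The last two columns below give the bounds on $n^{-1}\log\E[e^{\lambda S_n}]$.

\begin{center}
\begin{tabular}{l|l|l|r|r}
Bound&Nodes&Weights&$\lambda=1/4$&$\lambda=1/2$\\ \hline
Bennett&$12$&$1$&0.1117&2.753\\
$\psi$, $k=1$&$0,\ 12$&$3/4,\ 1/4$&0.0514&0.782\\
$B$ of Theorem \ref{thm.BS}&--&--&0.0432&0.386\\
$\psi$, $k=2$&$8/3,\ 12$&$27/28,\ 1/28$&0.0421&0.296\\
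$\psi$, $k=3$&$0,\ 7/2,\ 12$&$5/28,\ 96/119,\ 1/68$&0.0417&0.261
\end{tabular}
\end{center}

\section{Discussion}
\label{sec.discussion}

For odd $k$, and within the range \eqref{eq.cond}, the worst-case return levels are the quantiles of a sum of one normal variable and $m$ scaled Poisson variables. Three limitations should be noted.

Firstly, we have not computed $A_k$, and the value that the proof would give is large. For a particular portfolio, \eqref{eq.all} is the bound that can be used with no further work.

Secondly, optimality refers to the information in $c_*$ and the totals. Bounds that use more can be smaller. For instance, if the number of terms is known to be $n$, then Jensen's inequality, used as in \cite{Hoeffding,FGL}, replaces $\psi$ by $\log(1+\psi)$ in the exponential bound.

Thirdly, we do not know the exact value of $P^*(t)$ below the transition in Proposition \ref{prop.range}, or for even $k$ outside Proposition \ref{prop.even}(a).

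\appendix

\section{Proofs of Lemma \ref{lem.moments} and Theorem \ref{thm.main}}

Throughout, $S=\sum_iX_i$ is admissible, and $\nu(\cdot)=n^{-1}\sum_i\E[X_i^2;c_i\in\cdot]$ is its measure. Thus $\nu$ and $\rho$ have the same moments up to order $k$. We keep $c_i$ inside expectations so as to cover Remark \ref{rem.random}.

We use two classical facts. The first is the Chebyshev--Markov--Stieltjes inequality \cite[Chapter III]{KS}, by which every measure on $[0,c_*]$ with these moments satisfies
\begin{equation}\label{eq.CMS}
\nu([0,a_1])\ge w_0 .
\end{equation}
The second is due to Selberg \cite{Vaaler}. For a bounded interval $J$ and $\Omega>0$, there are continuous integrable functions $\Phi^-\le1_J\le\Phi^+$ with $\|\Phi^\pm-1_J\|_1=2\pi/\Omega$, whose transforms $\int e^{-\mi\xi y}\Phi^\pm(y)\md y$ vanish for $|\xi|\ge\Omega$. Fourier inversion then gives, for random variables $Y,Y'$ with characteristic functions $\varphi_Y,\varphi_{Y'}$,
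\begin{equation}\label{eq.smooth}
|\Prob(Y\in J)-\Prob(Y'\in J)|\le\frac2\Omega\int_{-\Omega}^\Omega|\varphi_{Y'}|+\left(\frac{|J|}{2\pi}+\frac1\Omega\right)\int_{-\Omega}^\Omega|\varphi_Y-\varphi_{Y'}| .
\end{equation}
Indeed, the first term bounds $\E[(\Phi^+-\Phi^-)(Y')]$ and the second bounds $|\E[\Phi^\pm(Y)-\Phi^\pm(Y')]|$.

For $\Re z>0$, let $g_z(u)=z^2f_2(zu)=(e^{zu}-1-zu)/u^2$, and define
\begin{gather*}
y_i(z)=\E[e^{zX_i}]-1=\E[X_i^2g_z(X_i)],\\
D_1(z)=n\int g_z\,\md(\rho-\nu),\qquad D_2(z)=\sum_i\E[X_i^2\{g_z(c_i)-g_z(X_i)\}].
\end{gather*}
Then
\begin{equation}\label{eq.split}
n\psi=\sum_iy_i+D_1+D_2 .
\end{equation}
Let $q=1$ for odd $k$ and $q=2$ for even $k$, so that $k=2m+q-2$, and put
\[
R(u)=(c_*-u)\prod_{j=1}^{m-1}(a_j-u)^2,\qquad\omega(u)=(u-a_0)^qR(u).
\]
Both polynomials are non-negative on $[0,c_*]$, and $\omega$ has degree $k+1$. The letter $C$ denotes positive constants that depend only on $k$.

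\begin{proposition}\label{prop.F}
Let $(F,p)$ be one of $(y_i,2)$, $(D_1,k+3)$ and $(D_2,3)$. Let $\lambda>0$ and $\ell=\max(c_*,1/\lambda)$.
\begin{enumerate}
\item[(a)] $F(z)=z^p\int e^{zu}\kappa(\md u)$ for a positive measure $\kappa$ on $(-\infty,c_*]$. For $D_1$, $\kappa$ is supported on $[0,c_*]$.
\item[(b)] $D_1(\lambda)\ge n\lambda^{k+3}\int\omega\,\md\nu/(k+3)!$.
\item[(c)] If $z=\lambda+\mi\xi$ then $|F(z)|\le|z/\lambda|^pF(\lambda)$. If also $|\xi|\le1/(2\ell)$, then $|F(z)-F(\lambda)|\le C\ell|\xi|F(\lambda)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have
\begin{equation}\label{eq.gderiv}
g_z^{(j)}(u)=z^{j+2}\int_0^1(1-\theta)\theta^je^{z\theta u}\md\theta .
\end{equation}
The case $j=0$ proves (a) for $y_i$. The case $j=1$, integrated over $X_i\le u\le c_i$, proves it for $D_2$.

Next, interpolate $g_z$ by a polynomial of degree at most $k$ at the zeros $\zeta_0,\dots,\zeta_k$ of $\omega$, counted with multiplicity. The interpolant agrees with $g_z$ on the support of $\rho$, and has the same integral under $\rho$ and $\nu$. The remainder formula therefore gives
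\[
D_1(z)=n\int\omega(u)\,g_z[\zeta_0,\dots,\zeta_k,u]\,\nu(\md u).
\]
By the Hermite--Genocchi formula, the divided difference is the average of $g_z^{(k+1)}/(k+1)!$ under a probability measure on $[0,c_*]$ that does not depend on $z$. This proves (a) for $D_1$. It also proves (b), because $g_\lambda^{(k+1)}(u)\ge\lambda^{k+3}/\{(k+2)(k+3)\}$ for $u\ge0$.

The first part of (c) follows from (a). Each $F$ is non-decreasing on $(0,\infty)$. For $D_1$ this follows from (a); for $y_i$ and $D_2$ it holds because $\partial_\lambda g_\lambda(u)=(e^{\lambda u}-1)/u$ is positive and increasing in $u$. Hence, on the disc $|z-\lambda|\le1/(2\ell)$,
\[
|F(z)|\le3^pF(\Re z)\le3^pF\big(\lambda+1/(2\ell)\big)\le(9/2)^pe^{1/2}F(\lambda).
\]
The Schwarz lemma completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem.moments}}

Let $\mathcal L$ be the class of finite functions on $(0,\infty)$ of the form $\lambda\mapsto\int e^{\lambda u}\kappa(\md u)$, with $\kappa$ a positive measure on $\mathbb R$. It is closed under sums, products and mixtures that remain finite. It contains $1/\lambda$ and, for $\theta\ge0$, the moment generating functions $1+y_i$, $e^{\theta y_i}$ and $e^{\theta n\psi}$. With $Y=\sum_iy_i$, equation \eqref{eq.split} and a telescoping sum give
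\begin{align*}
e^{n\psi}-\prod_i(1+y_i)={}&(D_1+D_2)\int_0^1e^{\theta n\psi+(1-\theta)Y}\md\theta\\
&+\sum_iy_i^2\int_0^1(1-\theta)e^{\theta y_i}\md\theta\ \prod_{j<i}(1+y_j)\prod_{j>i}e^{y_j}.
\end{align*}
By Proposition \ref{prop.F}(a), and since $k+3\ge4$, the right-hand side divided by $\lambda^{k+3}$ belongs to $\mathcal L$. This proves the first inequality in \eqref{eq.moments}. Also, by Fubini's theorem,
\[
\int e^{\lambda u}\left\{\E[(T-u)_+^{k+2}]-\E[(S-u)_+^{k+2}]\right\}\md u=\frac{(k+2)!}{\lambda^{k+3}}\left\{e^{n\psi(\lambda)}-\E[e^{\lambda S}]\right\}.
\]
By uniqueness of Laplace transforms, the continuous function in braces on the left is the density of a positive measure. This proves the second inequality.

Finally, if $k\ge2$ then $M_0$, $M_1$ and $M_2$ are moments of $\rho$, and \eqref{eq.gap} follows from $f_2(u)=\frac12+\frac16u+u^2f_4(u)$. The sum is positive because some node lies in $(0,c_*)$. \qed

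\subsection{Proof of Theorem \ref{thm.main}(i)}\label{sec.lower}

The second inequality in \eqref{eq.all} follows from Markov's inequality and \eqref{eq.moments}. For the third, take $u=nt-(k+2)/\lambda_t$ and use $(1+y/p)_+^p<e^y$ for $y\ne0$, with $p=k+2$. The comparison with $B_3$ follows from the formula for $\rho$ when $k=1$. The comparison with $B_1$ follows from \eqref{eq.gap}, applied at the $\lambda$ that attains $B_1(t)$.

For the first inequality, let $\mu$ be any finitely supported measure on $(0,c_*]$ with moments $M_0,\dots,M_k$, and define $T_\mu$ from $\mu$ as in \eqref{eq.T}. For each atom $w\delta_a$ of $\mu$, take $N$ independent centred variables with values $a$ and $-nw/(Na)$. Each has variance $nw/N$, so the sum over all atoms is admissible. If $H$ of these $N$ variables equal $a$, their sum is at least $aH-nw/a$. As $N\to\infty$, $H$ converges in total variation to $\mathsf{Poisson}(nw/a^2)$. Hence
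\begin{equation}\label{eq.attain}
P^*(t)\ge\Prob(T_\mu\ge nt).
\end{equation}

For even $k$, take $\mu=\rho$. For odd $k$, regard the $k+1$ moments as functions of the $k+1$ variables $w_0,\dots,w_m,a_1,\dots,a_{m-1}$. Up to positive column factors, the Jacobian is a confluent Vandermonde matrix, so it is invertible. By the implicit function theorem, for small $\alpha>0$ there is a measure $\rho_\alpha$ with the same moments and with smallest node $\alpha$, and $\rho_\alpha\to\rho$ as $\alpha\to0$. Then $T_{\rho_\alpha}$ converges in distribution to the continuous variable $T$, and \eqref{eq.attain} passes to the limit. \qed

\subsection{Proof of Theorem \ref{thm.main}(ii)}\label{sec.upper}

Write $\lambda=\lambda_t$, $z=\lambda+\mi\xi$, $\ell=\max(c_*,1/\lambda)$ and $A=A_k$, and let
\[
W=nw_0,\qquad s^2=n\psi''(\lambda)=n\sum_jw_je^{\lambda a_j},\qquad b=\frac1{s\sqrt{2\pi}} .
\]
By considering $\lambda a_+\le1$ and $\lambda a_+>1$ separately, we obtain from \eqref{eq.cond} that
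\begin{equation}\label{eq.cond2}
s^2\ge W\ge A\max\left\{\ell^2,\ \frac1{a_+\lambda^3},\ \frac1{a_+^k\lambda^{k+2}}\right\}.
\end{equation}
We shall fix $\eps\in(0,1/27]$, depending only on $k$, and then take $A$ large. The symbol $o(1)$ denotes a quantity bounded in modulus by a function of $(k,\eps,A)$ alone that tends to zero as $A\to\infty$. In particular, it is uniform over admissible $S$.

Let $\chi(y)=y-\log(1+y)$, and abbreviate $y_i(\lambda)$ to $y_i$. By \eqref{eq.split}, the \emph{deficit} of $S$ is
\[
d:=n\psi(\lambda)-\log\E[e^{\lambda S}]=D_1(\lambda)+D_2(\lambda)+\sum_i\chi(y_i)>0,
\]
and every term is non-negative. Since $\chi(y)\ge y^2/\{2(1+y)\}$ for $y\ge0$,
\begin{equation}\label{eq.y}
1+y_i\le2(1+d),\qquad\sum_iy_i^2\le4d(1+d).
\end{equation}

Reweight the laws of $S$ and $T$ in proportion to $e^{\lambda S}$ and $e^{\lambda T}$. Let $U$ and $V$ have the resulting laws of $S-nt$ and $T-nt$. Then $V$ has mean $0$ and variance $s^2$. Put $L_U=\E[e^{-\lambda U};U\ge0]$, and define $L_V$ in the same way. For $x\ge0$,
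\begin{equation}\label{eq.tilt}
\frac{\Prob(S\ge nt)}{\Prob(T\ge nt-x)}=\frac{e^{-d}L_U}{\E[e^{-\lambda V};V\ge-x]} .
\end{equation}
We must show that this is at most $1$ when $x=25a_0$.

Let $\widetilde X_i,\widetilde X_i'$ be independent, each with the reweighted law of $X_i$. Their characteristic function is $\varphi_i(\xi)=\{1+y_i(z)\}/(1+y_i)$. We have $|\varphi_U|\le e^{-\Psi_U}$ and $|\varphi_V|=e^{-\Psi_V}$, where
\begin{align*}
\Psi_U(\xi)&=\frac12\sum_i\{1-|\varphi_i(\xi)|^2\}=\frac12\sum_i\E[1-\cos\{\xi(\widetilde X_i-\widetilde X_i')\}],\\
\Psi_V(\xi)&=n\sum_jw_je^{\lambda a_j}\frac{1-\cos(a_j\xi)}{a_j^2}.
\end{align*}
The last fraction means $\xi^2/2$ if $a_j=0$. Set
\[
\xi_0=\frac\eps\ell,\qquad\delta=\frac{\eps d}\lambda,\qquad h=2a_0+\delta,\qquad\Omega=\frac\pi{2h},
\]
and interpret $\pi/a_0$ as $\infty$ when $a_0=0$. Since $1-\cos u\ge u^2/5$ for $|u|\le\pi$,
\begin{equation}\label{eq.PsiV}
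\Psi_V(\xi)\ge s^2\xi^2/5\quad(|\xi|\le\xi_0),\qquad\Psi_V(\xi)\ge W\xi^2/5\quad(|\xi|\le\pi/a_0).
\end{equation}
Steps 1--3 compare $\varphi_U$ with $\varphi_V$ up to frequency $\Omega$, and Step 4 applies \eqref{eq.smooth}. For odd $k$ the smoothing error, which is proportional to $h$, is then proportional to the deficit.

\paragraph{Step 1: low frequencies.}
If $\Re y_i(z)>-1$ for all $i$, then \eqref{eq.split} gives
\begin{equation}\label{eq.theta}
\varphi_U(\xi)=\varphi_V(\xi)e^{\vartheta},\qquad\vartheta=d-D_1(z)-D_2(z)-\sum_i\chi(y_i(z)).
\end{equation}
Let $|\xi|\le\xi_0$. For small $\eps$, Proposition \ref{prop.F}(c) gives $|y_i(z)-y_i|\le C\ell|\xi|y_i\le y_i/2$. On the segment from $y_i$ to $y_i(z)$ we have $|\chi'|\le3y_i/(1+y_i)$, so $|\chi(y_i(z))-\chi(y_i)|\le C\ell|\xi|\chi(y_i)$. Applying Proposition \ref{prop.F}(c) to $D_1$ and $D_2$ as well, we can fix $\eps$ so that
\[
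|\vartheta|\le C\ell|\xi|d\le d/8 .
\]
By \eqref{eq.PsiV} and \eqref{eq.cond2},
\begin{equation}\label{eq.inner}
\int_{-\xi_0}^{\xi_0}|\varphi_U-\varphi_V|\le C\ell de^{d/8}\int|\xi|e^{-s^2\xi^2/5}\md\xi=o(1)\,b\,de^{d/8}.
\end{equation}
Moreover, $|\varphi_i(\xi)|\ge1/2$, and $1-x^2\ge-\log x$ on $[1/2,1]$. Therefore $2\Psi_U\ge-\log|\varphi_U|\ge\Psi_V-d/8$, and
\begin{equation}\label{eq.low}
\Psi_U(\xi)\ge s^2\xi^2/10-d/16\qquad(|\xi|\le\xi_0).
\end{equation}

We also record a bound that holds for every real $\xi$:
\begin{equation}\label{eq.linear}
|\varphi_U-\varphi_V|\le32\tau\,(|\varphi_U|+|\varphi_V|),\qquad\tau=d\,|z/\lambda|^{k+3}.
\end{equation}
This is immediate if $\tau\ge1/32$. Otherwise, \eqref{eq.y} and Proposition \ref{prop.F}(c) give $\sum_i|y_i(z)|^2\le8\tau\le1/4$. As $|\chi(y)|\le|y|^2$ for $|y|\le1/2$, formula \eqref{eq.theta} holds with $|\vartheta|\le10\tau$, and \eqref{eq.linear} follows.

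\paragraph{Step 2: a small deficit forces smoothness.}
We prove that, if $\Omega>\xi_0$, then
\begin{equation}\label{eq.high}
\Psi_U(\xi)\ge\frac{W\xi^2}{C(1+d)^2}\qquad(|\xi|\le\Omega).
\end{equation}
The assumption $\Omega>\xi_0$ gives $\delta\le h\le2\ell/\eps$, and so
\begin{equation}\label{eq.dsmall}
(1+d)^2/\lambda^2\le9\ell^2/\eps^4=o(1)W.
\end{equation}
Let $\eta=\min(h,1/\lambda)$ and $r=\max(h,a_+/2)$. Partition the line into
\[
I_1=(-\infty,-\eta),\quad I_2=[-\eta,h],\quad I_3=(h,r],\quad I_4=(r,\infty),
\]
and write $v_{ij}=\E[X_i^2;X_i\in I_j]$.

First we use $D_2$. Let $E_i$ be the event $c_i-X_i>\eta/2$. The function $g_\lambda$ is increasing and convex, and $c_i\ge0$. Hence on $E_i$, by \eqref{eq.gderiv},
\[
g_\lambda(c_i)-g_\lambda(X_i)\ge g_\lambda(0)-g_\lambda(-\eta/2)\ge\lambda^3\eta/20 .
\]
As $D_2(\lambda)\le d$, it follows from \eqref{eq.dsmall} that
\begin{equation}\label{eq.exceptional}
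(1+d)\sum_i\E[X_i^2;E_i]\le\frac{20d(1+d)}{\lambda^3\eta}\le\frac{20(1+d)(\eps^{-1}+d)}{\lambda^2}=o(1)W.
\end{equation}
In particular, $(1+d)\sum_iv_{i1}=o(1)W$.

Next we use $D_1$. For $u>h$ we have $(u-a_0)^q\ge\delta a_+^{q-1}$. Proposition \ref{prop.F}(b) and \eqref{eq.cond2} therefore give
\begin{equation}\label{eq.R}
n\int_{u>h}R\,\md\nu\le\frac{(k+3)!}{\eps\lambda^{k+2}a_+^{q-1}}=o(1)\,a_+^{2m-1}W .
\end{equation}
The interval $I_3$ is empty unless $k$ is odd and $h<a_1/2$. In that case, if $X_i\in I_3$ and $E_i$ fails, then $h<c_i\le3a_1/4$, and so $R(c_i)\ge(a_+/4)^{2m-1}$. Thus \eqref{eq.exceptional} and \eqref{eq.R} give $\sum_iv_{i3}=o(1)W$.

We claim also that $n\nu([0,h])\ge\{2^{-k}-o(1)\}W$. If $h\ge a_1$, this follows from \eqref{eq.CMS}. If $h<a_1$, then $R\le R(0)$ on $[0,h]$. Also $a_0<a_1/2$, so that $R(a_0)\ge2^{-k}R(0)$. Since $R$ has degree at most $k$,
\[
2^{-k}R(0)W\le n\int R\,\md\rho=n\int R\,\md\nu\le R(0)\,n\nu([0,h])+o(1)\,a_+^{2m-1}W.
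\]
As $R(0)\ge a_+^{2m-1}$, the claim follows. If $c_i\le h$ and $E_i$ fails, then $X_i\in I_2$. Hence $\sum_iv_{i2}\ge\{2^{-k}-o(1)\}W$.

It remains to pass from second moments on $I_2$ to variances, and for this we use the third part of the deficit. Let $u_i=\E[X_i^2;X_i\ge-\eta]$. Since $g_\lambda(-\eta)\ge\lambda^2/3$, we have $u_i\le3y_i/\lambda^2$. By \eqref{eq.y},
\[
v_{i2}\le\min(h^2,u_i)\le6(1+d)\eta^2 .
\]
Using $r^2\ge\delta a_+/2$, $r^2\ge\delta^2$ and \eqref{eq.cond2}, we also find
\[
\sum_i\frac{u_i^2}{r^2}\le\frac{36(d+d^2)}{\lambda^4r^2}\le\frac{72}{\eps a_+\lambda^3}+\frac{36}{\eps^2\lambda^2}=o(1)W.
\]
Markov's inequality, the Cauchy--Schwarz inequality and $\E[X_i]=0$ give
\begin{align*}
\Prob(X_i\notin I_2)\,v_{i2}&\le6(1+d)v_{i1}+v_{i3}+u_i^2/r^2,\\
\E[X_i;X_i\in I_2]^2=\E[X_i;X_i\notin I_2]^2&\le2(v_{i1}+v_{i3})+2u_i^2/r^2 .
\end{align*}
The right-hand sides sum over $i$ to $o(1)W$. If $X_i'$ is an independent copy of $X_i$, then for large $A$,
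\begin{align*}
\frac12\sum_i\E[(X_i-X_i')^2;X_i,X_i'\in I_2]&=\sum_i\left\{\Prob(X_i\in I_2)v_{i2}-\E[X_i;X_i\in I_2]^2\right\}\\
&\ge2^{-k-1}W.
\end{align*}
On $I_2$, the density of $\widetilde X_i$ with respect to $X_i$ is at least $1/\{2e(1+d)\}$. For $x,x'\in I_2$ and $|\xi|\le\Omega$ we have $|\xi(x-x')|\le\pi$. The bound $1-\cos u\ge u^2/5$ now proves \eqref{eq.high}.

\paragraph{Step 3: integration over frequencies.}
The function $\sqrt{\Psi_U}$ is even. It is also subadditive, by Minkowski's inequality and the identity $1-\cos u=|e^{\mi u}-1|^2/2$. For $l\ge1$, let $J_l=[l\xi_0,(l+1)\xi_0]\cap[0,\Omega]$. If $J_l$ has positive length, let $\xi_l$ minimise $\Psi_U$ on it. For $\xi\in J_l$, \eqref{eq.low} gives
\[
4\Psi_U(\xi)\ge\Psi_U(\xi-\xi_l)\ge s^2(\xi-\xi_l)^2/10-d/16 .
\]
Thus $\int_{J_l}e^{-\Psi_U/2}\le Cbe^{d/128}$. On $J_l$ we also have $|z/\lambda|\le3l$ and, by \eqref{eq.high} and \eqref{eq.cond2},
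\[
e^{-\Psi_U/2}\le C\Psi_U^{-(k+3)}\le C\left\{\frac{(1+d)^2}{A\eps^2l^2}\right\}^{k+3}.
\]
Multiplying these bounds and summing over $l$ yields
\begin{equation}\label{eq.outerU}
\int_{\xi_0\le|\xi|\le\Omega}|z/\lambda|^{k+3}|\varphi_U|\,\md\xi=o(1)\,be^{d/4}.
\end{equation}
The same argument applies to $\Psi_V$, with \eqref{eq.PsiV} in place of \eqref{eq.low} and \eqref{eq.high}. It yields
\begin{equation}\label{eq.outerV}
\int_{\xi_0\le|\xi|\le\pi/a_0}|z/\lambda|^{k+3}|\varphi_V|\,\md\xi=o(1)\,b .
\end{equation}
Since $\Omega\le\pi/a_0$, the bounds \eqref{eq.inner}, \eqref{eq.linear}, \eqref{eq.outerU} and \eqref{eq.outerV} combine to give the stability estimate
\begin{equation}\label{eq.stable}
\int_{-\Omega}^\Omega|\varphi_U-\varphi_V|=o(1)\,b\,de^{d/4}.
\end{equation}

Next, $|n\psi'''(z)|\le c_*s^2$. Taylor's theorem and \eqref{eq.PsiV} therefore show that $|\varphi_V(\xi)-e^{-s^2\xi^2/2}|\le c_*s^2|\xi|^3e^{-s^2\xi^2/5}$ for $|\xi|\le\xi_0$. Together with \eqref{eq.outerV} and $s\xi_0\ge\eps\sqrt A$, this gives
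\begin{equation}\label{eq.gauss}
\int_{|\xi|\le\pi/a_0}|\varphi_V(\xi)-e^{-s^2\xi^2/2}|\,\md\xi=o(1)\,b .
\end{equation}

\paragraph{Step 4: conclusion.}
Apply \eqref{eq.smooth} to $Y=V$ and $Y'\sim\mathsf N(0,s^2)$, with cut-off $\pi/a_0$; if $a_0=0$, let the cut-off tend to infinity. We have $\int|\varphi_{Y'}|=2\pi b$. For intervals $J\subset[-25\ell,\ell]$, \eqref{eq.cond2} and \eqref{eq.gauss} then give
\[
\Prob(V\in J)\ge b\left[\{1-o(1)\}|J|-\{4+o(1)\}a_0\right].
\]
Hence, for large $A$,
\begin{equation}\label{eq.Vlower}
\Prob(-25a_0\le V<0)\ge20a_0b,\qquad L_V\ge\frac1e\Prob(0\le V\le1/\lambda)\ge\frac b{3\lambda}-2a_0b .
\end{equation}

Now apply \eqref{eq.smooth} to $Y=U$, $Y'=V$ and $J=[0,u]$, with cut-off $\Omega$, and integrate against $\lambda e^{-\lambda u}\md u$ over $u>0$. By \eqref{eq.stable} and \eqref{eq.gauss},
\begin{equation}\label{eq.LU}
L_U-L_V\le\{8+o(1)\}hb+o(1)(\lambda^{-1}+h)\,b\,de^{d/4}.
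\end{equation}
Substitute $h=2a_0+\eps d/\lambda$, and use $d\le e^d-1$ and $d(1+d)e^{d/4}\le C(e^d-1)$. For large $A$,
\[
L_U-L_V\le17a_0be^d+9\eps(e^d-1)b/\lambda .
\]
Since $\eps\le1/27$, \eqref{eq.Vlower} gives $9\eps b/\lambda\le L_V+2a_0b$. Therefore
\[
e^{-d}L_U\le L_V+19a_0b\le L_V+\Prob(-25a_0\le V<0)\le\E[e^{-\lambda V};V\ge-25a_0].
\]
By \eqref{eq.tilt}, $P^*(t)\le\Prob(T\ge nt-25a_0)$. For odd $k$ we have $a_0=0$, and part (i) supplies the reverse inequality. \qed

\section{Proofs of Propositions \ref{prop.range} and \ref{prop.even}}

In this appendix, constants may depend on the quantities fixed in each proposition, and limits are taken as $n\to\infty$.

\subsection{Proof of Proposition \ref{prop.range}}

The root $\lambda_t$ increases with $t$, and $\lambda_t\sim t/\vbar$ as $t\to0$. So, for a suitable $\Gamma$ and all large $n$, \eqref{eq.cond} holds whenever $t\ge\Gamma n^{-1/(k+2)}$.

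For the second assertion we construct a lattice-valued competitor. The average of $k+1$ of the measures $\rho_\alpha$ from Section \ref{sec.lower} has at least $k+1$ atoms, all in $(0,c_*]$. Move its atoms slightly, to rational multiples of $c_*$, and restore the moments by adjusting $k+1$ of the weights. This is possible because Vandermonde matrices are invertible, and the weights stay positive if the move is small. Call the resulting measure $\mu$, and let $Z=T_\mu$. Then $Z$ takes values in a translate of $\Delta\mathbb Z$, for some $\Delta>0$ independent of $n$.

Let $\lambda=\gamma_0n^{-1/(k+2)}$ and $x_0=n\vbar\lambda/4$, with $\gamma_0>0$ to be chosen. Proposition \ref{prop.F}(a), for $D_1$ with $\nu=\mu$, gives
\begin{equation}\label{eq.Zmgf}
1-C\gamma_0^{k+2}\lambda=1-Cn\lambda^{k+3}\le e^{-n\psi(\lambda)}\E[e^{\lambda Z}]\le1 .
\end{equation}
Suppose that $\Prob(Z\ge x)\le\Prob(T\ge x)$ for all $x\ge x_0$. Let $T^\flat$ be $T$ rounded down to the lattice of $Z$. Rounding $x$ up to that lattice shows that $\Prob(Z\ge x)\le\Prob(T^\flat\ge x)$ for all $x\ge x_0$. Consequently,
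\[
\E[e^{\lambda Z};Z\ge x_0]\le\E[e^{\lambda T^\flat}]=e^{n\psi(\lambda)}\{1-\lambda\Delta/2+o(\lambda)\}.
\]
To see the equality, reweight the law of $T$ by $e^{\lambda T}$. It still has an independent normal component of variance $nw_0\to\infty$, so $T-T^\flat$ becomes uniform on $[0,\Delta)$ in the limit. Also, as $\psi(\lambda)\ge\vbar\lambda^2/2$,
\[
\E[e^{\lambda Z};Z<x_0]\le e^{\lambda x_0/2}\,\E[e^{\lambda Z}]^{1/2}\le e^{n\psi(\lambda)-n\vbar\lambda^2/8}=e^{n\psi(\lambda)}o(\lambda).
\]
If $C\gamma_0^{k+2}<\Delta/2$, these two bounds contradict \eqref{eq.Zmgf} for all large $n$. By \eqref{eq.attain}, the assertion holds with $\gamma=\gamma_0\vbar/4$. \qed

\subsection{Proof of Proposition \ref{prop.even}}

We use the notation of Section \ref{sec.upper}. Condition \eqref{eq.cond} holds with $A\to\infty$, and $b$ is of order $n^{-1/2}$. All estimates below are uniform over the stated values of $t$ and over admissible $S$.

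The zero set of $\Psi_V$ is $(2\pi/\Delta)\mathbb Z$ in case (a) and $\{0\}$ in case (b). On compact sets that avoid it, $|\varphi_V|$ is exponentially small in $n$. In case (a), Fourier inversion and \eqref{eq.gauss} therefore give $L_V\ge\Prob(V=0)=\{\Delta+o(1)\}b$. In case (b), \eqref{eq.gauss} holds with any fixed cut-off, so \eqref{eq.smooth} gives $L_V=\{1/\lambda+o(1)\}b$. In both cases \eqref{eq.smooth} and \eqref{eq.gauss} give $L_V\le Cb$, and then \eqref{eq.LU} gives $L_U\le C(1+d)^2e^{d/4}b$. Hence there is a constant $d_0$ such that $e^{-d}L_U\le L_V$ whenever $d\ge d_0$.

Now let $d\le d_0$, and fix $\Omega'>0$. From $|1+y|\le\exp(\Re y+|y|^2/2)$ and \eqref{eq.split},
\[
|\varphi_U|\le|\varphi_V|\exp\Big\{d+|D_1(z)|+|D_2(z)|+\tfrac12\sum_i|y_i(z)|^2\Big\}.
\]
By Proposition \ref{prop.F}(c) and \eqref{eq.y}, the exponent is bounded for $|\xi|\le\Omega'$. So \eqref{eq.linear} gives
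\begin{equation}\label{eq.bounded}
|\varphi_U-\varphi_V|\le C_{\Omega'}\,d\,|\varphi_V|\qquad(|\xi|\le\Omega').
\end{equation}

In case (b), \eqref{eq.inner} and \eqref{eq.bounded} show that $\int_{-\Omega'}^{\Omega'}|\varphi_U-\varphi_V|=o(1)b$. Then \eqref{eq.smooth} gives $L_U\le L_V+\{4\pi/\Omega'+o(1)\}b$. As $\Omega'$ is arbitrary, $L_U\le\{1+o(1)\}L_V$.

In case (a), we use the majorant of Graham and Vaaler \cite{GV}. This is a continuous function $\Phi$ whose transform $\widehat\Phi$ vanishes for $|\xi|\ge2\pi/\Delta$, and which satisfies
\[
0\le\Phi(y)-e^{-\lambda y}1_{\{y\ge0\}}\le\min(1,\Delta^2/y^2),
\]
with equality on the left for $y\in\Delta\mathbb Z$. Since $V$ takes values in $\Delta\mathbb Z$,
\[
L_U-L_V\le\E[\Phi(U)]-\E[\Phi(V)]\le\frac1{2\pi}\int_{|\xi|\le2\pi/\Delta}|\widehat\Phi|\,|\varphi_U-\varphi_V| .
\]
The bound on $\Phi$ makes $\widehat\Phi$ bounded and equicontinuous as $t$ ranges over $[t_1,t_2]$. The range $|\xi|\le\xi_0$ contributes $o(1)db$, by \eqref{eq.inner}. On the rest we use \eqref{eq.bounded}. Away from $\pm2\pi/\Delta$, $|\varphi_V|$ is exponentially small. Near these points $\widehat\Phi$ tends to zero, while the integral of $|\varphi_V|$ over a period is $O(b)$. Hence $L_U-L_V\le o(1)db$, and for large $n$ we obtain $L_U\le(1+d)L_V\le e^dL_V$.

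In each case, \eqref{eq.tilt} with $x=0$ and the first inequality in \eqref{eq.all} complete the proof. \qed

\end{document}
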